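# One training set for many learners: preprocessing without discrimination for bounded-precision linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** Preprocessing promises that a dataset can be cleaned once, after which ordinary learners produce accurate classifiers that do not discriminate. We determine when this is possible for learners that minimize training error over a family unknown to the preprocessor. Relabeling, reweighing and resampling already fail on four records, and for decision trees every training set can fail. For linear classifiers, we show that random affine combinations of three records succeed. Assume that a classifier's scores on the original records and on one designated example are nonzero and differ in magnitude by a factor of at most $e^L$. We construct one training set of polynomial size that serves all families of such classifiers simultaneously. If a family has a member with discrimination at most $\varepsilon^2$ that labels the designated example correctly, then every error minimizer in the family has discrimination at most $\varepsilon$ and is at most $\varepsilon$ less accurate than that member. The learner may miss the minimum training error by order $\varepsilon^3/(L+\log(1/\varepsilon))^2$. For large $L$, this tolerance is worst-case optimal up to a constant. We also determine, up to a constant in the exponent, the cost of dispensing with the designated example for small $\varepsilon$ and large $L$.

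**Keywords** Classification · Preprocessing · Discrimination-aware data mining · Synthetic data

## 1 Introduction

A classifier trained on discriminatory records tends to discriminate, even when the sensitive attribute is withheld. Kamiran and Calders [14] proposed to repair the training set by *massaging* its labels, *reweighing* its records or *sampling* from it. The learner stays unchanged, and so do the records on which it later predicts. They identified independence from the learner as a main advantage of this approach. Their experiments, however, showed that the same repaired data affect different learners quite differently.

Later guarantees were obtained by relaxing this interface. Some methods retrain a given learner repeatedly and randomize over its outputs [1, 2]. Others target the Bayes classifier [21], or also transform the records at prediction time [5, 9, 19]. We return to the original question. *Can a single training set, prepared without knowing the learner, lead every learner to the best non-discriminating classifier in its own family?*

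We study learners that approximately minimize training error. The *tolerance* of a training set is how far a learner may be from the minimum while keeping the guarantee. Our results are as follows.

1. **Where it is impossible.** For a finite collection of classifiers that agree on one point and include a constant, universal preprocessing is always possible exactly when they are linearly independent as functions (Theorem 1). This rules out trees of depth two. For linear classifiers, no method that only reuses records or interpolates between two of them is universal (Proposition 1).

2. **A solution for linear classifiers.** Suppose the scores have dynamic range at most $e^L$. For integer data and weights, $L$ is of the order of their bit length plus the logarithm of the dimension. *Triple Mixing* produces one training set for all families of such classifiers (Theorem 3). Each learner then competes with the non-discriminating members of its family that label one designated example, the *anchor*, correctly. The tolerance is of order $\varepsilon^3/(L+\ln(1/\varepsilon))^2$. Two training sets remove the restriction to the anchor (Corollary 2).

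3. **Optimality.** For large $L$, no preprocessing method guarantees a tolerance above order $\varepsilon^3/L^2$ on all datasets (Theorem 2a).

4. **The cost of having no anchor.** Suppose one training set must compete with all non-discriminating classifiers of accuracy at least $(1+\alpha)/2$. For small $\alpha$, $\varepsilon\le\alpha^2$ and large $L$, the best worst-case tolerance is $L^{-\Theta(\ln(1/\varepsilon)/\alpha)}$ (Theorems 2b and 4).

The difficulty is that training error is a linear function of the predictions, whereas we need to penalize discrimination in both directions. The main step is to show that, for linear classifiers, a *product* of three predictions can be read off from the prediction on *one* random synthetic record. Squared discrimination can therefore be written into the data.

Section 2 motivates the problem and Sect. 3 defines it. Section 4 establishes the limits, and Sect. 5 gives methods that reach them. Section 6 discusses related work.

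## 2 Motivation

**Scenario: a shared dataset.** A credit bureau supplies training data to many lenders. One lender fits a scorecard with five small integer weights, as in [20]. Another is allowed only nonnegative weights, and a third picks the most accurate model from a vendor's shortlist. None of them receives the sensitive attribute, and the bureau does not know their restrictions.

The bureau could compute one good non-discriminating classifier and relabel the data accordingly. This need not help a lender who cannot represent that classifier. In fact, no choice of labels and weights suffices.

*Example 1* Consider four applicants.

| Applicant | Features | Group | Class |
|---|---|---|---|
| 1 | $(1,0)$ | favored | + |
| 2 | $(-1,0)$ | favored | − |
| 3 | $(0,1)$ | deprived | + |
| 4 | $(0,-1)$ | deprived | − |

The first learner may use any linear classifier, so it can be perfectly accurate without discriminating. The second may only threshold the first feature. Its constant rules do not discriminate, and all its other rules have discrimination $\pm50\%$.

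Relabel, reweigh and resample in any way. The *net weight* of an applicant is the weight of the positive copies minus that of the negative copies. Changing any one prediction of the perfect classifier gives another linear classifier. Hence, if all error minimizers of the first learner are to be perfect, applicant 1 needs positive net weight and applicant 2 negative net weight.

The second learner then prefers accepting only applicant 1 to accepting nobody. It also prefers rejecting only applicant 2 to rejecting nobody. So it discriminates by 50%. □

## 3 Problem statement: universal preprocessing

### 3.1 Accuracy and discrimination

A dataset $D$ is a finite multiset of records $(x,s,y)$, with features $x\in\mathcal X$, group $s\in\{\pm1\}$ and class $y\in\{\pm1\}$. Both groups are nonempty. A classifier is a map $h:\mathcal X\to\{\pm1\}$, so it does not see $s$. Its *advantage* and *discrimination* are

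$$\operatorname{adv}(h)=E_D[y\,h(x)]=2\operatorname{acc}(h)-1,$$

$$\operatorname{disc}(h)=P_D(h(x)=1\mid s=1)-P_D(h(x)=1\mid s=-1).$$

Let $\nu$ be the distribution of $(x,s)$ obtained by choosing a group uniformly and then a uniform record of that group. Then $\operatorname{disc}(h)=E_\nu[s\,h(x)]$.

### 3.2 Universal releases

A *release* is a probability distribution $Q$ on $\mathcal X\times\{\pm1\}$. Every weighted or unweighted training set defines one. We write $\operatorname{adv}_Q(h)=E_Q[y\,h(x)]$. The quantities $\operatorname{adv}$ and $\operatorname{disc}$ always refer to the unmodified data.

**Definition 1** Let $\mathcal C$ be a set of classifiers and $\mathcal B\subseteq\mathcal C$ a set of *benchmarks*. A release $Q$ is *$(\varepsilon,\gamma)$-universal for $(\mathcal C,\mathcal B)$* if, for all $h\in\mathcal C$ and all $h^*\in\mathcal B$ with $|\operatorname{disc}(h^*)|\le\varepsilon^2$,

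$$\operatorname{adv}_Q(h)\ge \operatorname{adv}_Q(h^*)-\gamma\quad\Longrightarrow\quad|\operatorname{disc}(h)|\le\varepsilon\ \text{ and }\ \operatorname{adv}(h)\ge\operatorname{adv}(h^*)-\varepsilon .$$

We call $\gamma>0$ the *tolerance*. Throughout, $0<\varepsilon\le1/16$.

Suppose a learner has any family $H\subseteq\mathcal C$ and maximizes $\operatorname{adv}_Q$ over $H$ to within $\gamma$. Its output then satisfies the conclusion against every such $h^*$ in $H$. The output is a single deterministic member of $H$.

We use two sets of benchmarks.

- Fix a labeled point $(x_0,y_0)$, the *anchor*, such as an unquestionably qualified applicant. A classifier is *anchored* if $h(x_0)=y_0$. The anchored classifiers in $\mathcal C$ form $\mathcal B_{\rm anc}$.
- For $0<\alpha<1$, the classifiers in $\mathcal C$ with $\operatorname{adv}(h)\ge\alpha$ form $\mathcal B_\alpha$.

The constant classifier $y_0$ is anchored and has discrimination zero. With $\mathcal B_{\rm anc}$, the bound on discrimination thus holds for every family containing that constant.

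### 3.3 Linear classifiers

**Definition 2** Let $\mathcal X=\mathbb R^d$ and $L\ge1$. The set $\mathcal C_L$ consists of the classifiers $\operatorname{sign}f$, with $f$ affine, such that

$$0<|f(x)|\le e^L|f(x')|$$

whenever $x,x'$ are feature vectors of records or of the anchor. We put $\operatorname{sign}0=1$.

For example, take integer features, integer weights and a half-integer intercept, all of magnitude at most $W\ge1$. All these classifiers lie in $\mathcal C_L$ with $L=\ln(2(d+1)W^2)$. The features may come from any fixed encoding. Synthetic records are handled in exact arithmetic.

We will repeatedly use the sine integral $\operatorname{Si}(t)=\int_0^t\frac{\sin\xi}{\xi}\,d\xi$. For $t>0$ and $u\ne0$,

$$0\le\operatorname{Si}(t)\le\min(t,2),\qquad \Big|\operatorname{Si}(t)-\frac\pi2\Big|\le\frac2t,\qquad \operatorname{sign}u=\frac2\pi\int_0^\infty\frac{\sin\xi u}{\xi}\,d\xi. \tag{1}$$

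The partial integrals in the last formula are uniformly bounded, so expectations may be taken inside it.

## 4 Theoretical analysis of the limits of preprocessing

### 4.1 Which classifiers admit a universal release?

**Theorem 1** *Let $\mathcal C$ be a finite set of anchored classifiers on any domain, including the constant $y_0$. The following are equivalent.*

*(i) For every dataset and every $\varepsilon$, some release is $(\varepsilon,\gamma)$-universal for $(\mathcal C,\mathcal C)$ with some $\gamma>0$.*

*(ii) The members of $\mathcal C$ are linearly independent as real functions.*

*Proof* Assume (ii). Put $U(h)=2+\operatorname{adv}(h)$ if $|\operatorname{disc}(h)|\le\varepsilon$, and $U(h)=0$ otherwise. By independence, there are finitely many nonzero numbers $a_x$ with $\sum_xa_xh(x)=U(h)$ for all $h\in\mathcal C$. Let $Z=\sum_x|a_x|$ and give $(x,\operatorname{sign}a_x)$ probability $|a_x|/Z$. Then $\operatorname{adv}_Q=U/Z$, and (i) holds with $\gamma=\varepsilon/Z$.

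Now assume (ii) fails. Take a minimal dependent subset, choosing one that contains the constant if possible. Write its relation as

$$\sum_{h\in\mathcal F}p_h\,h=\sum_{h\in\mathcal G}p_h\,h, \tag{2}$$

where $\mathcal F$ and $\mathcal G$ are disjoint, all $p_h>0$, and the constant is not in $\mathcal G$. Evaluation at the anchor shows that both sides have the same total weight, which we normalize to 1. A $\pm1$-valued function is not a convex combination of other such functions, so $|\mathcal G|\ge2$.

For each $g\in\mathcal G$, the set $\mathcal F\cup\{g\}$ is independent by minimality. It stays independent when the constant is added, because the constant either belongs to $\mathcal F$ or belongs to no minimal dependent set. Hence some finitely supported rational signed measure annihilates $\mathcal F$ and the constant, but not $g$. A generic rational combination of these measures annihilates no member of $\mathcal G$.

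This combination has total mass zero, so it is a multiple of a difference of two rational probability vectors. Use these vectors as the feature distributions of the two groups. Then $\operatorname{disc}$ is zero on $\mathcal F$ and nonzero on $\mathcal G$. For $\varepsilon<\min_{\mathcal G}|\operatorname{disc}|$, a universal release must rank every member of $\mathcal F$ strictly above every member of $\mathcal G$. This contradicts (2). □

*Example 2* Give each group two positive records at $0$. Give the favored group one record of each class at $-2$, and the deprived group one of each class at $2$. Let the anchor be $(0,+1)$.

Let $h_\emptyset,h_1,h_2,h_{12}$ be the trees that reject nothing, $\{x<-1\}$, $\{x>1\}$, and both sets, respectively. All have accuracy $3/4$, and their discriminations are $0,-\frac12,\frac12,0$. Since

$$h_\emptyset+h_{12}=h_1+h_2, \tag{3}$$

no release ranks both $h_\emptyset$ and $h_{12}$ above both $h_1$ and $h_2$. So trees of depth two have no universal release, either for $\mathcal B_{\rm anc}$ or for $\mathcal B_\alpha$ with $\alpha\le1/2$. □

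The same obstruction affects linear classifiers when the synthetic records are too simple.

**Proposition 1** *There is an anchored dataset in $\mathbb R^2$ for which no release supported on the lines through pairs of its feature vectors is universal for $(\mathcal C_L,\mathcal B_{\rm anc})$, for any $L$, $\varepsilon$ and $\gamma$.*

*Proof* Move the points $0,-2,2$ of Example 2 to $0,e_1,e_2$. For $1<t<2$, consider the four affine functions with values $(1,\pm1,\pm t)$ at these points. Their signs lie in $\mathcal C_1$ and agree on the data with the four trees.

On each line through $0$, the prediction depends on only one of the two signs, so (3) holds there. On the line through $e_1$ and $e_2$, both sides of (3) vanish, except at two points where a score is zero. These points vary injectively with $t$, so we can choose $t$ such that neither is an atom of the release. Then (3) holds almost surely, which excludes universality. □

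This covers massaging, reweighing and sampling, as well as the pairwise interpolation of SMOTE [6] and mixup [22].

### 4.2 How large can the tolerance be?

The next bounds apply to arbitrary releases, however they are computed. The letters $c,C,L_0,\alpha_0$ denote positive absolute constants.

**Theorem 2** *Let $L\ge L_0$. Suppose that every anchored dataset, in every dimension, has an $(\varepsilon,\gamma)$-universal release for $(\mathcal C_L,\mathcal B)$.*

*(a) If $\mathcal B=\mathcal B_{\rm anc}$, then $\gamma\le C\varepsilon^3/L^2$.*

*(b) If $\mathcal B=\mathcal B_\alpha$ with $\alpha\le\alpha_0$ and $\varepsilon\le\alpha^2$, then $\gamma\le L^{-c\ln(1/\varepsilon)/\alpha}$.*

We construct random classifiers with advantage close to $a$ and discrimination close to $b$. We then show that their expected performance on any release is a very smooth function of $(a,b)$.

**The dataset.** Use coordinates $x_*,x_1,\dots,x_{4N}$. Assign pairs $(s_j,y_j)\in\{\pm1\}^2$ to $j=1,\dots,4N$ so that each pair occurs $N$ times. The records are $(e_*\pm e_j,s_j,y_j)$, and the anchor is $(0,+1)$.

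**The random classifier.** Let $\ell=(L-3)/2$, and let $r$ denote a random variable with $\ln r$ uniform on $[-\ell,0]$. For $\theta\in[-1,1]$, let $\mu_\theta$ be the equal mixture of two laws:

- the uniform law on $[-\frac12,\frac12]$;
- the law of $\pm(1-zr)$, where the outer sign is fair, $z\in\{\pm1\}$ has mean $\theta$, and all choices are independent.

For real $|a|,|b|\le1/8$, put $\theta_j=4(y_ja+s_jb)$. Draw a fair sign $\omega$, and then independent weights $w_j\sim\mu_{\omega\theta_j}$. Independently, draw $\rho$ with the law of $e^{-\ell}r/2$. Define

$$f(x)=\rho+\omega\Big(x_*+\sum_jw_jx_j\Big),\qquad h_{a,b}=\operatorname{sign}f .$$

We have $e^{-\ell}\le|1\pm w_j|\le3$ and $e^{-2\ell}/2\le\rho\le e^{-\ell}/2$. The scores therefore have range at most $8e^{2\ell}\le e^L$. So $h_{a,b}$ lies in $\mathcal C_L$, and it is anchored.

The average prediction on the two records with index $j$ is $\omega\mathbf 1[|w_j|<1]$, and

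$$P(|w_j|<1\mid\omega)=\tfrac34+\omega(y_ja+s_jb).$$

Consequently, given $\omega$, the advantage and discrimination of $h_{a,b}$ have means $a$ and $b$ and variances at most $1/(16N)$.

**Lemma 1** *Let $R=\ell/800\ge2$. For every $N$ and every release $Q$, the function $V(a,b)=E\operatorname{adv}_Q(h_{a,b})$ has the following properties on $[-\frac18,\frac18]^2$.*

*(i) $|\partial_b^2V|\le CR^{-2}$.*

*(ii) For each $k\ge1$, $V$ is uniformly within $CR^{-k}$ of a real polynomial of degree at most $k$.*

*Proof* Let $\psi(\xi)=E\sin\xi r=(\operatorname{Si}(\xi)-\operatorname{Si}(\xi e^{-\ell}))/\ell$. By (1),

$$|\psi(\xi)|\le\frac1\ell\min\Big(|\xi|,\,2,\,\frac{4e^\ell}{|\xi|}\Big),\qquad\text{so}\qquad\int_0^\infty|\psi(\xi)|\frac{d\xi}\xi\le\frac{2\ell+5}{\ell}\le3. \tag{4}$$

The characteristic function of $\mu_\theta$ is $\varphi_\theta=A+\theta B$, where

$$A(\xi)=\frac12\cdot\frac{\sin(\xi/2)}{\xi/2}+\frac12\cos\xi\;E\cos\xi r,\qquad B(\xi)=\frac12\sin\xi\;\psi(\xi).$$

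Put $m(\xi)=\min(\xi^2,1)$. Since $|\sin(\xi/2)/(\xi/2)|\le1-m(\xi)/25$, we have $|A|\le1-m/50$. By (4), $|B|\le m/\ell$. Therefore

$$|\varphi_\theta(\xi)|\le e^{-m(\xi)/100}\qquad\text{for all complex }|\theta|\le\ell/100. \tag{5}$$

This range contains every $\theta_j$ when $a,b$ are complex with $|a|,|b|\le R$.

Fix a point $x$. Define $\Phi_t(\xi)=\prod_j\varphi_{t\theta_j}(\xi x_j)$ for $t\in[-1,1]$, and $\Phi^\pm=(\Phi_1\pm\Phi_{-1})/2$. As $f(x)\ne0$ almost surely, (1) gives $E\,h_{a,b}(x)=V_x^++V_x^-$, where

$$V_x^+=\frac2\pi\int_0^\infty E[\sin\xi\rho]\cos(\xi x_*)\,\Phi^+(\xi)\frac{d\xi}\xi,$$

$$V_x^-=\frac2\pi\int_0^\infty E[\cos\xi\rho]\sin(\xi x_*)\,\Phi^-(\xi)\frac{d\xi}\xi .$$

We bound both integrals for complex $|a|,|b|\le R$. By (4), (5) and the scale invariance of $d\xi/\xi$, we have $|V_x^+|\le2$.

For the second integral, put $M(\xi)=\sum_jm(\xi x_j)$. Differentiating $\Phi_t$ in $t$ and applying (5) gives

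$$|\Phi^-(\xi)|\le\ell\sum_j|B(\xi x_j)|\,e^{-M(\xi)/100}.$$

We integrate this against $d\xi/\xi$ in two parts.

- The terms with $\xi|x_j|\le1$ satisfy $\ell|B(\xi x_j)|\le\xi^2x_j^2$. Together they contribute at most $\frac12\int_0^\infty M'e^{-M/100}\,d\xi\le50$.
- For the remaining terms, order the coordinates so that $|x_1|\ge|x_2|\ge\cdots$. Then $\xi|x_j|>1$ implies $M(\xi)\ge j$. By (4), these terms contribute at most $\frac32\ell\sum_{j\ge1}e^{-j/100}\le150\ell$.

Thus $|V_x^-|\le200\ell$, and both integrals converge absolutely. Their integrands are polynomials in $(a,b)$ of degree at most $4N$, the first even and the second odd. The same is then true of the integrals.

Multiply by the label and average over $Q$. This shows that $V$ is a polynomial whose even part is bounded by $2$, and whose odd part is bounded by $200\ell$, for complex $|a|,|b|\le R$. Let $V_n$ be its homogeneous part of degree $n$. Cauchy's estimate along complex lines through the origin gives, for complex $|a|,|b|\le1$,

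$$|V_n|\le2R^{-n}\quad(n\text{ even}),\qquad|V_n|\le CR^{1-n}\quad(n\text{ odd}).$$

Summing over $n>k$ proves (ii). Summing over $n\ge2$ gives $|V-V_0-V_1|\le CR^{-2}$, and another application of Cauchy's estimate proves (i). □

For part (b) we need two classical facts [4, 16]. First, a polynomial $q$ of degree at most $k$ with $|q|\le1$ on $[-1,1]$ satisfies the Bernstein inequalities

$$|q'(t)|\le\frac{k}{\sqrt{1-t^2}}\quad(-1<t<1),\qquad|q(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^k\le e^{k|\zeta|}\quad(\zeta\in\mathbb C). \tag{6}$$

Second, the two-constants theorem gives an absolute $\beta\in(0,1)$ with the following property. If a polynomial is bounded by $M_1$ on $[2\alpha,3\alpha]$ and by $M_2$ on the disc $|\zeta|\le4\alpha$, then its modulus at $-2\alpha$ is at most $M_1^\beta M_2^{1-\beta}$. Here $\beta$ is a harmonic measure, and by scaling it does not depend on $\alpha$.

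*Proof of Theorem 2* Draw $h^*=h_{a,0}$ and $h=h_{a',b'}$ independently. By Chebyshev's inequality, their advantages and discriminations are all within $\varepsilon^2$ of their means, except with probability at most $\delta=1/(4N\varepsilon^4)$. Choose $N$ so large that $(1-\delta)\gamma-2\delta\ge\gamma/2$, and let $Q$ be universal for the resulting dataset.

(a) Suppose that $|b'|\ge2\varepsilon$ or $a'\le a-2\varepsilon$. Outside the exceptional event, $h$ violates the conclusion of Definition 1, so $\operatorname{adv}_Q(h)<\operatorname{adv}_Q(h^*)-\gamma$. Taking expectations,

$$V(a',b')\le V(a,0)-\gamma/2. \tag{7}$$

Let $n=\lfloor1/(16\varepsilon)\rfloor$ and $\bar a=2\varepsilon n$. Applying (7) $n$ times gives $V(\bar a,0)\ge V(0,0)+n\gamma/2$. Also by (7), $V(\bar a,\pm2\varepsilon)\le V(0,0)-\gamma/2$. With Lemma 1(i) we obtain

$$\frac{\gamma}{16\varepsilon}\le(n+1)\gamma\le2V(\bar a,0)-V(\bar a,2\varepsilon)-V(\bar a,-2\varepsilon)\le4C\varepsilon^2R^{-2}.$$

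This proves (a).

(b) Let $\Omega=\{(a,b):|a|\le\frac18,\ 2\varepsilon\le|b|\le\frac18\}$ and $\tau=\max_\Omega|V|$. We may negate the score of either random classifier. This preserves membership of $\mathcal C_L$ and almost surely negates $\operatorname{adv}_Q$. The argument for (7) therefore gives

$$\operatorname{sign}(a)\,V(a,0)\ge\tau+\gamma/2\qquad(2\alpha\le|a|\le\tfrac18).$$

Put $c_1=\beta/256$ and $k=\lfloor c_1\ln(1/\varepsilon)/\alpha\rfloor$. Suppose that the error $CR^{-k}$ in Lemma 1(ii) is at most $\gamma/4$. Divide the approximating polynomial by $\tau+\gamma/4$. The result $p$ satisfies $|p|\le1$ on $\Omega$, and $\operatorname{sign}(a)\,p(a,0)\ge1$ for $2\alpha\le|a|\le\frac18$.

Let $P$ be the maximum of $|p|$ on the whole square. By (6), $|\partial_bp|\le10kP$ for $|b|\le1/16$, so $P\le1+20k\varepsilon P$. Since $\varepsilon\le\alpha^2$,

$$k\varepsilon\le c_1\sqrt\varepsilon\,\ln(1/\varepsilon)\le4c_1\varepsilon^{1/4}.$$

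It follows that $P\le1+\varepsilon^{1/4}$.

Now let $q(\zeta)=p(\zeta,0)-1$. Then $|q|\le\varepsilon^{1/4}$ on $[2\alpha,3\alpha]$, while $|q(-2\alpha)|\ge2$. Moreover $|q|\le3$ on $[-\frac18,\frac18]$, so (6) gives $|q(\zeta)|\le3e^{32k\alpha}\le3\varepsilon^{-\beta/8}$ for $|\zeta|\le4\alpha$. The two-constants theorem yields $2\le3\varepsilon^{\beta/8}$, which is false when $\alpha_0$ is small.

Hence $\gamma<4CR^{-k}$. For large $L_0$ and small $\alpha_0$, this implies (b). □

### 4.3 Conclusion

A universal method for linear classifiers must use records that lie off the lines through pairs of original records. It cannot guarantee a tolerance above order $\varepsilon^3/L^2$. We next show that combining three records attains this order.

## 5 Solutions: preprocessing by mixing

### 5.1 Mixing records

> **Algorithm 1: Mix**
>
> **Input:** labeled points $(x_1,\sigma_1),\dots,(x_k,\sigma_k)$ with $k$ odd, and a parameter $T$
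>
> 1. Draw independent fair signs $z_1,\dots,z_k$.
> 2. Set $r_1=1$, and draw $\ln r_2,\dots,\ln r_k$ independently and uniformly from $[-T,T]$.
> 3. Let $a=\sum_iz_ir_i$, which is almost surely nonzero.
> 4. **Return** $\tilde x=\frac1a\sum_iz_ir_ix_i$ with label $\tilde y=(-1)^{(k-1)/2}\operatorname{sign}(a)\prod_iz_i\sigma_i$.

For $k=3$ the idea is geometric. If one of three numbers outweighs the other two, their sum has the sign of that number. Otherwise their magnitudes form a triangle, and the sum has the majority sign. The majority of signs $p_1,p_2,p_3$ equals $\frac12(p_1+p_2+p_3-p_1p_2p_3)$, and the random signs in Mix cancel everything except the product.

What remains is the probability of forming a triangle. In logarithmic coordinates, the triangles form a region of area $\pi^2/2$ [15], and changing the classifier's scores only translates this region. The probability is therefore almost the same for all classifiers.

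**Lemma 2** *Let each $x_i$ be the feature vector of a record or of the anchor. Let $T\ge L$ and $\kappa=\pi/(4T)$. For every $h\in\mathcal C_L$,*

$$\Big|\,\kappa^{1-k}E[\tilde y\,h(\tilde x)]-\prod_{i=1}^k\sigma_ih(x_i)\Big|\le4^ke^{-(T-L)/4}.$$

*Proof* For $k=1$, Mix returns its input. Let $k\ge3$, $h=\operatorname{sign}f$ and $u_i=f(x_i)$. Rescale $f$ so that $|u_1|=1$. Then $e^{-L}\le|u_i|\le e^L$. Since $f$ is affine,

$$\operatorname{sign}(a)\,h(\tilde x)=\operatorname{sign}\sum_iz_ir_iu_i\qquad\text{almost surely.}$$

For a fair sign $z$ we have $E[ze^{\mathrm izt}]=\mathrm i\sin t$. Multiplying $k$ such identities and taking imaginary parts gives

$$E_z\Big[\prod_iz_i\cdot\sin\Big(\xi\sum_iz_ir_iu_i\Big)\Big]=(-1)^{(k-1)/2}\prod_i\sin(\xi r_iu_i).$$

For $i\ge2$ we have $E\sin(\xi r_i|u_i|)=\kappa g_i(\xi)$, where

$$g_i(\xi)=\frac2\pi\Big(\operatorname{Si}(\xi|u_i|e^T)-\operatorname{Si}(\xi|u_i|e^{-T})\Big).$$

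Put $G=\prod_{i\ge2}g_i-1$. By (1),

$$\kappa^{1-k}E[\tilde y\,h(\tilde x)]=\prod_i\sigma_ih(x_i)\cdot\Big(1+\frac2\pi\int_0^\infty\frac{\sin\xi}{\xi}\,G(\xi)\,d\xi\Big).$$

It remains to bound the integral. Since $|g_i|\le2$ and $|g_i'(\xi)|\le2/\xi$, we have $|G|\le2^k$ and $|G'(\xi)|\le k2^{k-1}/\xi$. Let $\Lambda=e^{(T-L)/2}$.

- The interval $[0,1/\Lambda]$ contributes at most $2^k/\Lambda$.
- On $[1/\Lambda,\Lambda]$, the first argument of $\operatorname{Si}$ in $g_i$ is at least $\Lambda$ and the second is at most $1/\Lambda$. So $|g_i-1|\le2/\Lambda$ by (1), and $|G|\le k2^{k-1}/\Lambda$. This interval contributes at most $k2^k\ln\Lambda/\Lambda$.
- On $[\Lambda,\infty)$, integration by parts bounds the contribution by
$$\frac{|G(\Lambda)|}{\Lambda}+\int_\Lambda^\infty\Big(\frac{|G'|}{\xi}+\frac{|G|}{\xi^2}\Big)d\xi\le\frac{2^k(2+k/2)}{\Lambda}.$$

Using $\ln\Lambda\le\sqrt\Lambda$ and $2/\pi\le2/3$, the total error is at most $2^k(k+2)/\sqrt\Lambda\le4^k/\sqrt\Lambda$. □

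### 5.2 Writing an objective into the data

A *statistic* is a function $h\mapsto E[\sigma h(x)]$, where $(x,\sigma)$ is a random labeled point and $x$ ranges over the records and the anchor. Equivalently, it is a sum $\sum_xa_xh(x)$ over these points with $\sum_x|a_x|\le1$. Examples are $\operatorname{adv}(h)$, $\operatorname{disc}(h)$ and $y_0h(x_0)$.

**Lemma 3** *Let $U=\sum_i\lambda_iU_i$ be a finite sum with nonzero coefficients, where $U_i$ is a product of $k_i$ statistics and each $k_i\le k$ is odd. For $T\ge L$, put $Z=\sum_i|\lambda_i|\kappa^{1-k_i}$. There is a release $Q$ such that*

$$|Z\operatorname{adv}_Q(h)-U(h)|\le4^ke^{-(T-L)/4}\sum_i|\lambda_i|\qquad\text{for all }h\in\mathcal C_L .$$

*Proof* Choose $i$ with probability $|\lambda_i|\kappa^{1-k_i}/Z$. Draw one labeled point independently for each factor of $U_i$. Apply Mix and multiply the resulting label by $\operatorname{sign}\lambda_i$. By independence, the product in Lemma 2 has expectation $U_i(h)$. Summing over $i$ gives the claim. □

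We would like to reward accuracy and subtract $\operatorname{disc}^2$. But the square has even degree, and $\operatorname{adv}_Q$ changes sign when all predictions are reversed. We therefore multiply the penalty by an odd factor $o(h)$ that is close to 1 on the benchmarks. This is the purpose of the anchor.

**Lemma 4** *Let $o\le1$ on $\mathcal C$ and $o\ge1-\varepsilon^3/16$ on $\mathcal B$. Define*

$$U(h)=o(h)\big(1-\operatorname{disc}(h)^2\big)+\frac{\varepsilon^2}4\operatorname{adv}(h). \tag{8}$$

*If $Z>0$ and $|Z\operatorname{adv}_Q-U|\le\varepsilon^3/32$ on $\mathcal C$, then $Q$ is $(\varepsilon,\varepsilon^3/(16Z))$-universal for $(\mathcal C,\mathcal B)$.*

*Proof* Let $h,h^*$ satisfy the premise of Definition 1. Then $U(h)\ge U(h^*)-\varepsilon^3/8$. Since $\varepsilon^4\le\varepsilon^3/16$, we also have

$$U(h^*)\ge1-\frac{\varepsilon^3}8+\frac{\varepsilon^2}4\operatorname{adv}(h^*),\qquad U(h)\le1-\operatorname{disc}(h)^2+\frac{\varepsilon^2}4\operatorname{adv}(h).$$

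Combining the three inequalities gives

$$\operatorname{disc}(h)^2+\frac{\varepsilon^2}4\big(\operatorname{adv}(h^*)-\operatorname{adv}(h)\big)\le\frac{\varepsilon^3}4 .$$

Dropping the first term yields $\operatorname{adv}(h)\ge\operatorname{adv}(h^*)-\varepsilon$. The difference of advantages is at least $-2$, so $\operatorname{disc}(h)^2\le\varepsilon^2/2+\varepsilon^3/4\le\varepsilon^2$. □

### 5.3 Triple Mixing

> **Algorithm 2: Triple Mixing**
>
> **Input:** dataset $D$, anchor $(x_0,y_0)$, and parameters $L,\varepsilon,n$
>
> 1. Set $T=L+30\ln(1/\varepsilon)$ and $Z=1+\varepsilon^2/4+(4T/\pi)^2$.
> 2. Generate $n$ records independently, each as follows:
>    - with probability $1/Z$, output the anchor;
>    - with probability $\varepsilon^2/(4Z)$, output $(x,y)$ for a uniform record of $D$;
>    - otherwise, draw $(x,s)$ and $(x',s')$ independently from $\nu$, and output Mix applied to $(x_0,-y_0),(x,s),(x',s')$.

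The algorithm trains no ranker and calls no learner.

**Theorem 3** *For every dataset in $\mathbb R^d$, every anchor, every $L\ge1$ and every $\varepsilon\le1/16$, the distribution of a record generated by Algorithm 2 is $(\varepsilon,\gamma)$-universal for $(\mathcal C_L,\mathcal B_{\rm anc})$, with*

$$\gamma=\frac{\varepsilon^3}{32\,\big(L+30\ln(1/\varepsilon)\big)^2}.$$

*Proof* Take $o(h)=y_0h(x_0)$. Then (8) is a sum of three products of statistics, of degrees 1, 3 and 1. Algorithm 2 generates the release of Lemma 3 for this sum. The error in that lemma is at most $3\cdot4^3\varepsilon^{7.5}\le\varepsilon^3/32$. Since $Z\le2T^2$, Lemma 4 gives the result. □

By Theorem 2(a), this tolerance is optimal up to a constant factor whenever $L\ge\max(L_0,\ln(1/\varepsilon))$.

**Corollary 1** *Let $\gamma$ be as in Theorem 3 and $n\ge C(d+\ln(1/\delta))/\gamma^2$. With probability at least $1-\delta$, the unweighted training set produced by Algorithm 2 is $(\varepsilon,\gamma/2)$-universal for $(\mathcal C_L,\mathcal B_{\rm anc})$.*

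*Proof* For a class of VC dimension $v$, a sample of size $O((v+\ln(1/\delta))/t^2)$ estimates all error rates within $t$ with probability at least $1-\delta$ [17, Theorem 6.8]. Halfspaces have $v=d+1$. So all their empirical advantages are within $\gamma/4$ of $\operatorname{adv}_Q$, and an empirical deficit of at most $\gamma/2$ implies a true deficit of at most $\gamma$. □

This one event covers all families, including those chosen after seeing the training set.

The same uniform convergence bound extends the guarantee to future predictions. Suppose $D$ is an i.i.d. sample with at least $C(d+\ln(1/\delta))/\varepsilon^4$ records per group. With a further failure probability of $\delta$, the conclusions hold in the population with $2\varepsilon$ in place of $\varepsilon$, against anchored benchmarks whose population discrimination is at most $\varepsilon^2/2$ in absolute value.

**Corollary 2** *Fix any point $x_0$, and prepare two training sets as in Corollary 1, with anchors $(x_0,+1)$ and $(x_0,-1)$. With probability at least $1-2\delta$, the following holds for every $H\subseteq\mathcal C_L$ having a member with $|\operatorname{disc}|\le\varepsilon^2$. If training error is minimized over $H$ on each set, then one of the two outputs satisfies*

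$$|\operatorname{disc}(h)|\le\varepsilon,\qquad\operatorname{acc}(h)\ge\max\{\operatorname{acc}(h^*):h^*\in H,\ |\operatorname{disc}(h^*)|\le\varepsilon^2\}-\varepsilon/2 .$$

*Proof* A maximizing $h^*$ is anchored for one of the two sets. □

Evaluating both outputs on $D$ identifies a suitable one. Thus two non-adaptive calls to an ordinary error minimizer suffice to find a deterministic member of $H$ with these guarantees.

### 5.4 One training set without an anchor

**Theorem 4** *Let $0<\alpha<1$ and $K=\ln(1/\varepsilon)/\alpha$. Every dataset in $\mathbb R^d$ has an $(\varepsilon,\gamma)$-universal release for $(\mathcal C_L,\mathcal B_\alpha)$ with $\gamma\ge(L+K)^{-CK}$.*

*Proof* For $0<t<1/2$, there is an odd polynomial of degree $O(\ln(1/t)/\alpha)$ that is bounded by 1 in absolute value on $[-1,1]$ and is at least $1-t$ on $[\alpha,1]$ [10, Lemma 25]. Let $p$ be such a polynomial for $t=\varepsilon^3/16$, with degree $k_0=O(K)$. By (6) and Cauchy's estimate, the absolute values of its coefficients sum to at most $(k_0+1)e^{k_0}\le6^{k_0}$.

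Take $o(h)=p(\operatorname{adv}(h))$ in (8). Every monomial of $U$ then has odd degree at most $k_0+2$, and the absolute coefficients sum to at most $3\cdot6^{k_0}$. With $T=L+O(K)$, Lemma 3 gives error at most $\varepsilon^3/32$ and $Z\le3\cdot6^{k_0}(2T)^{k_0+1}$. Lemma 4 completes the proof. □

For $\alpha\le\alpha_0$, $\varepsilon\le\alpha^2$ and $L\ge\max(L_0,K)$, Theorems 2(b) and 4 show that the best worst-case tolerance is $L^{-\Theta(K)}$. Agreeing on a single example in advance thus lowers the exponent of $L$ from order $\ln(1/\varepsilon)/\alpha$ to 2.

### 5.5 Other non-discrimination constraints

Let $c_1,\dots,c_J$ be statistics and let $\Pi(h)$ be any weighted average of the squares $c_j(h)^2$. Theorem 3 holds, with the same tolerance, when $|\operatorname{disc}|$ is replaced by $\sqrt\Pi$ throughout Definition 1. In the last branch of Algorithm 2, first draw $j$ and then draw both labeled points from the distribution defining $c_j$. The proof is unchanged, since $0\le\Pi\le1$ and the cubic terms still have total coefficient 1.

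This covers the following requirements raised in [14].

- **Several sensitive attributes.** Let $c_j$ be the discrimination against the $j$th group or intersection of groups. With equal weights, $\max_j|c_j|\le\sqrt{J\Pi}$.
- **Explanatory attributes.** Let $c_j$ be the discrimination within the $j$th stratum that contains both groups.
- **A numerical sensitive attribute $S$.** Let $c_j=\operatorname{Cov}_D(h(x),\mathbf 1[S\le S_j])$, where $S_j$ is the value in record $j$. With equal weights, $\Pi=0$ exactly when the prediction is independent of $S$ in $D$.
- **A fixed rate of positive decisions.** Include the statistic $\frac12\big(E_Dh(x)-E_D[y]\,y_0h(x_0)\big)$. For anchored $h$, it is the positive prediction rate minus the positive label rate. Any $h$ satisfying the premise of Definition 1 is anchored, because otherwise $U(h)\le\varepsilon^2/4$, far below $U(h^*)$.

## 6 Related work

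In *discrimination-aware preprocessing*, our starting point is [14], from which we take the discrimination measure and the requirement that predictions not use the sensitive attribute. Jiang and Nachum [13] tune weights by retraining a given learner. Zeng et al. [21] choose sampling rates under which the Bayes classifier is optimally fair. Example 1 shows that such weights cannot in general be shared between learners.

Feldman et al. [9] and Calmon et al. [5] transform the features, also at prediction time. The closest work in aim is that of Sohn, Lin and Song [19], who give sufficient conditions for improved fairness and preserved utility of unknown downstream models. Their method covers nonlinear models, but it transforms the test records using the sensitive attribute. We change only the training set, and compare each learner with the constrained optimum in its own family.

In *reductions to ordinary learning*, Agarwal et al. [1] and Alabi, Immorlica and Kalai [2] solve fair learning problems through repeated calls to a learner. They allow arbitrary families, and their optimality guarantees concern mixtures of classifiers. For families in $\mathcal C_L$, Corollary 2 uses two calls on data fixed in advance and returns a single member of the family. Omnipredictors [12] also serve many downstream tasks with one object, but the user must enforce the constraints in post-processing. To our knowledge, universal releases and bounds on their tolerance have not been given before.

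In *data augmentation*, SMOTE [6] and mixup [22] interpolate between two records. Fair mixup [7] uses such interpolation within a regularizer added to the learner. Mix uses signed coefficients spread over many scales and leaves the learner's objective unchanged.

Our *proof techniques* have several precedents. Representing functions by threshold units through Fourier integrals is standard [3]. Expressing conjunctions of thresholds through single linear forms is familiar from threshold circuits [11]. That a bounded-precision threshold has small Fourier weight is also used in recent work on learning compositions of halfspaces [23]. The triangle region of Sect. 5.1 appears in Passare's evaluation of $\sum 1/n^2$ [15]. Turning a degree bound into a correlation bound, as in Theorem 2(b), follows the general pattern of [18]. The degree needed to approximate the sign function was studied by Eremenko and Yuditskii [8].

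## 7 Discussion and conclusion

For error-minimizing learners over bounded-precision linear classifiers, preprocessing can be made independent of the learner. Mixing three records writes the non-discrimination requirement into ordinary training error, and with an anchor the resulting tolerance is optimal for large $L$. Reusing or pairwise interpolating the original records cannot achieve this, and for decision trees no training set can.

The result has three limitations. First, the training set of Corollary 1 is polynomial but very large, and its records need not resemble real people. We report no experiments. Theorem 2 shows that the small tolerance is unavoidable in the worst case, but its datasets have high dimension and do not exclude better bounds in special cases.

Second, the learner must minimize classification error, which is computationally hard for many families. A loss that is convex in the score cannot have the same guarantee. On the dataset of Proposition 1, the scores $(1,1,1)$ and $(1,-3,-\frac12)$ do not discriminate, while their midpoint $(1,-1,\frac14)$ discriminates by 50%. On every release, a convex loss rates the midpoint at least as well as one of the endpoints.

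Third, benchmarks have discrimination at most $\varepsilon^2$, while the output is allowed $\varepsilon$. It remains open what tolerance is optimal when the two budgets are nearly equal. It would also be useful to find natural collections of tree families or convex learners that avoid the obstructions above and can share one training set.
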